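# ON THE UNIFORM ASYMPTOTIC THEORY OF REWEIGHTED SUBSAMPLING FOR I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf (1999) proved that subsampling confidence intervals remain asymptotically valid, at each fixed distribution, when the block size is chosen from the data. Such intervals can undercover badly along sequences of distributions. For $n$ independent, identically distributed (i.i.d.) observations, we extend their theorem by letting the data also choose a weight in $[1-\epsilon,1]$ for every observation, where $\epsilon\le1/2$. We show that the least favorable reweighted subsampling distribution estimates the least favorable sampling distribution over a density ratio neighborhood of the true law. For subsamples of size $m$, this holds uniformly over all laws and all collections of $m$ statistics if and only if $m\log n/n\to0$ and $\epsilon m/\sqrt n\to0$. The resulting interval requires the rate of convergence, but no knowledge of any limit law. It is uniformly valid in drifting parameter models of the Andrews–Guggenberger type, provided the limit laws are continuous at the relevant quantile, and small reweightings change the parameters continuously and move the drifting one freely. If the limit laws also increase strictly at that quantile and the drift is on the root-$n$ scale, the critical value converges to the smallest constant compatible with locally uniform validity.

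**Keywords:** Confidence intervals; Data-dependent block size; Least favorable distribution; Subsampling; Uniform validity; U-statistics.

## 1 Introduction

Subsampling, as developed by Politis and Romano (1994), estimates the law of a root $\tau_n(\hat\theta_n-\theta(P))$ from the values that the estimator takes on subsets of $b$ out of the $n$ observations. Its appeal is that little more is asked of the root than a limit distribution. Politis, Romano and Wolf (1999), cited below as PRW, showed that $b$ may be chosen by looking at the data. For i.i.d. observations, a nondecreasing rate and a continuous limit law, their Theorem 4.1 gives asymptotically correct coverage for every rule with values in $[j_n,k_n]$, where $j_n\to\infty$, $k_n\log n/n\to0$ and $\tau_{k_n}/\tau_n\to0$. Particular rules were later studied, for the bootstrap with smaller resample size, by Götze and Račkauskas (2001) and Bickel and Sakov (2008).

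The conclusion of PRW concerns one $P$ at a time, and it need not hold uniformly. Suppose $P$ lies at a distance of order $n^{-1/2}$ from a law at which the limit distribution changes. A sample of size $n$ is sensitive to this difference, while a subsample is not. Dümbgen (1993) and Andrews and Guggenberger (2010) showed that the loss of coverage can be severe. Romano and Shaikh (2012) proved uniform validity under an asymptotic ordering of the sampling distributions at sizes $b$ and $n$. When that ordering fails, one can use the size corrections of Andrews and Guggenberger (2009) or the Bonferroni method of McCloskey (2017). Both start from the family of possible limit laws, which has to be derived anew for each problem.

In this article, we obtain a correction from the subsamples themselves. If each observation $X_i$ is retained with probability $w(X_i)$, the retained observations are an exact sample from the law proportional to $w\,dP$. A subsample can therefore be made to imitate laws near $P$, including those that behave at size $b$ as $P$ does at size $n$. Since we do not know which $w$ is relevant, we give each observation its own retention probability in $[1-\epsilon,1]$ and take the largest critical value that results.

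This amounts to fitting $n$ free parameters to an arbitrary statistic, and one might expect the fit to exploit accidents of the sample. Our basic theorem shows that, for subsamples of size $m$, this adds at most a term of order $\epsilon m/\sqrt n$ to the error bound. No smoothness or entropy condition is involved. The case $\epsilon=0$ gives the convergence on which Theorem 4.1 of PRW rests. For $\epsilon>0$, we obtain intervals that allow a data-dependent block size and are valid uniformly in $P$, under the assumptions of Sections 4 and 5.

Several of the ingredients have a history. Maximizing a critical value or a p-value over a set of plausible laws appears in Berger and Boos (1994), Romano and Wolf (2000) and Dufour (2006); there, the law of the statistic is evaluated at the full sample size under each candidate. Resampling with unequal weights goes back to Efron (1981), and our neighborhoods are the density ratio classes of DeRobertis and Hartigan (1981).

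The work closest to our basic theorem is in computer science. Alon et al. (2003) compared the optimum of a constraint problem of fixed order with its optimum on a random sample. Blanc et al. (2022) and Blanc and Valiant (2025) showed that an adversary who alters a sample after seeing it can be imitated, on a subsample, by one who only alters the population. Their results require a sample that is polynomially larger than the subsample. This qualitative principle is theirs. To our knowledge, the exact range obtained here and its use for uniform inference are new. Our proof uses Rademacher comparison, as Rudelson and Vershynin (2007) did for the cut norm, and a measure of gradient complexity in the spirit of Eldan (2018).

Section 2 contains the basic theorem, and Section 3 shows that its conditions are necessary. Confidence intervals with a data-dependent block size are treated in Section 4. Section 5 proves uniform validity and optimality in models with drifting parameters. Section 6 works out an example, and Section 7 concludes. Dependent data are not considered.

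## 2 The Basic Theorem for Data-dependent Weights

Let $X_1,\ldots,X_n$ be i.i.d. with law $P$ on a measurable space $S$, and let $0\le\epsilon\le1/2$. For a measurable function $w:S\to[1-\epsilon,1]$, let $P_w$ have density $w/\int w\,dP$ with respect to $P$. Write $\mathcal N(P,\epsilon)$ for the set of all such laws. Their densities lie between $1-\epsilon$ and $1/(1-\epsilon)$.

Let $f:S^m\to[0,1]$ be measurable. For a finite list $y$ of points of $S$, let $\bar f(y)$ be the average of $f$ over all ordered selections of $m$ distinct positions of $y$. If the list is shorter than $m$, put $\bar f(y)=0$. For a *vector* $w\in[1-\epsilon,1]^n$, define

$$U_n(f,w)=\sum_{A\subset\{1,\ldots,n\}}\bar f(X_A)\prod_{i\in A}w_i\prod_{i\notin A}(1-w_i),\tag{1}$$

where $X_A=(X_i)_{i\in A}$. In words, observation $i$ is retained with probability $w_i$, and ordinary subsampling is applied to the retained set $A$. We compare

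$$U_n^\epsilon(f)=\min_{w\in[1-\epsilon,1]^n}U_n(f,w)\qquad\text{and}\qquad E^\epsilon(f,P)=\inf_{Q\in\mathcal N(P,\epsilon)}\int f\,dQ^m.$$

Since (1) is affine in each $w_i$, the minimum is attained at a vertex and is measurable. Put

$$\Delta_n(m,\epsilon)=\frac{\sqrt{m\log n}+\epsilon m+\log n}{\sqrt n}.$$

**Theorem 2.1** *There is an absolute constant $C$ such that, for $n\ge2$, $1\le m\le n$, $0\le\epsilon\le1/2$, every $P$, and all measurable $T_1,\ldots,T_m:S^m\to\mathbb R$,*

$$E_P\max_{b\le m}\sup_x\big|U_n^\epsilon(1\{T_b\le x\})-E^\epsilon(1\{T_b\le x\},P)\big|\le C\Delta_n(m,\epsilon).\tag{2}$$

The idea of the proof is to compare the optimum on a sample with the optimum on a random half of it. We interpolate between the two and bound the derivative. The first of two lemmas supplies that bound.

Let $F_1,\ldots,F_K$ be symmetric measurable functions of finite lists, with values in $[0,1]$. Given a list $y=(y_1,\ldots,y_N)$ and $q\in[0,1]^N$, let $B$ contain each $i$ independently with probability $q_i$, and put $g_j(q)=EF_j(y_B)$. This polynomial is affine in each $q_i$. Its partial derivative

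$$D_ig_j(q)=E\big[F_j(y_{B\cup\{i\}})-F_j(y_{B\setminus\{i\}})\big]$$

does not depend on $q_i$.

**Lemma 2.1** *Fix $y$, and let $\sigma=(\sigma_1,\ldots,\sigma_N)$ consist of independent uniform signs. Let $\hat\jmath\in\{1,\ldots,K\}$ and $q$ be arbitrary functions of $\sigma$, and let each $\bar q_i$ be a function of $\sigma_i$ alone. Suppose that $\rho\le q_i\le\bar q_i$ and $2\rho\le\bar q_i\le1/4$ for a constant $\rho>0$. Then*

$$E\sum_i\sigma_iD_ig_{\hat\jmath}(q)\le4\Big(\frac{\log K+\chi}{\rho}\Big)^{1/2},\qquad\text{where }\ \chi=E\sum_i\frac{(\bar q_i-q_i)^2}{\bar q_i}.\tag{3}$$

**Proof.** Let $H$ be a uniformly random subset of $\{1,\ldots,N\}$, independent of $\sigma$. Given $\sigma$ and $H$, form $B'\subset H$ by including each $i\in H$ independently with probability $a_i=2(q_i-\rho)/(1-\rho)$. Let $\beta_1,\ldots,\beta_N$ be Bernoulli variables with mean $\rho$, independent of each other and of everything else. Given $\sigma$, the set $B=B'\cup\{i:\beta_i=1\}$ then contains each $i$ independently with probability $q_i$.

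Put $\zeta_i=(\beta_i-\rho)/(\rho(1-\rho))$. When $i\notin H$, membership of $i$ in $B$ is decided by $\beta_i$. Hence

$$D_ig_{\hat\jmath}(q)=E\big[(2F_{\hat\jmath}(y_B)-1)\,1\{i\notin H\}\,\zeta_i\mid\sigma\big].$$

Let $W=(H,\sigma_H,B',\hat\jmath)$ and $s_i=E[\sigma_i\mid W]$. The variable $F_{\hat\jmath}(y_B)$ is a function of $(W,\beta)$, and $\beta$ is independent of $(\sigma,W)$. So the left side of (3) equals

$$E\Big[(2F_{\hat\jmath}(y_B)-1)\sum_{i\notin H}s_i\zeta_i\Big]\le\Big(\frac{E\sum_{i\notin H}s_i^2}{\rho(1-\rho)}\Big)^{1/2}.\tag{4}$$

We bound the numerator by an entropy argument like that of Impagliazzo, Moore and Russell (2014). Given $(H,\sigma_H)$, the signs outside $H$ are independent and uniform. Writing $I$ for mutual information, subadditivity of entropy and Pinsker's inequality give

$$\tfrac12E\sum_{i\notin H}s_i^2\le I(\sigma;B',\hat\jmath\mid H,\sigma_H)\le\log K+I(\sigma;B'\mid H,\sigma_H).$$

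The last term is at most the expected Kullback–Leibler divergence of the law of $B'$ given $(\sigma,H)$ from any law determined by $(H,\sigma_H)$. Use the law with inclusion probabilities $\bar a_i=2(\bar q_i-\rho)/(1-\rho)\in(0,1/2]$, $i\in H$. Bounding each Bernoulli divergence by the chi-squared divergence yields

$$I(\sigma;B'\mid H,\sigma_H)\le E\sum_{i\in H}\frac{(a_i-\bar a_i)^2}{\bar a_i(1-\bar a_i)}\le\frac{4\chi}{1-\rho}\le5\chi.$$

Here we used $\bar q_i-\rho\ge\bar q_i/2$ and $\rho\le1/8$. Substitution in (4) proves (3). ■

Halving is most convenient when the sample size is Poisson. Fix $\lambda>0$. For a function $w:S\to[1-\epsilon,1]$, let $\Pi_w$ be a list of i.i.d. observations from $P_w$ whose length is Poisson with mean $\lambda\int w\,dP$. Put $V_j=\sup_wEF_j(\Pi_w)$. Next, let $y$ be a list of i.i.d. observations from $P$ whose length $N$ is Poisson with mean $\nu\ge\lambda$, and define

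$$\Psi(\nu)=E\max_{j\le K}\ \max_{w\in[1-\epsilon,1]^N}\{g_j(\lambda w/\nu)-V_j\}.$$

**Lemma 2.2** *If $\nu\ge4\lambda$, then $\Psi(\nu)\le55\{\lambda(\log K+2\epsilon^2\lambda)/\nu\}^{1/2}$.*

**Proof.** We first compare $\Psi(\nu)$ with $\Psi(2\nu)$. Take a list whose length $N$ is Poisson with mean $2\nu$, attach independent uniform signs $\sigma_i$, and let $p=\lambda/(2\nu)\le1/8$. For $0\le t\le1$, put

$$q_i(t,w)=pw_i(1+t\sigma_i),\qquad M(t)=\max_{j,w}\{g_j(q(t,w))-V_j\}.$$

Then $EM(0)=\Psi(2\nu)$. The points with $\sigma_i=1$ form a Poisson sample of mean size $\nu$, so $EM(1)=\Psi(\nu)$.

Condition on the list. For each $\sigma$, the function $M$ is the maximum of finitely many polynomials, because $w$ may be restricted to the vertices. Hence, for all but finitely many $t\in(0,1)$,

$$M'(t)=p\sum_i\sigma_iw_id_i,\qquad d_i=D_ig_{\hat\jmath}(q(t,w)),$$

where $(\hat\jmath,w)$ is a maximizer at $t$. Since $d_i$ does not depend on $w_i$, optimality forces $w_i=1$ when $d_i>0$ and $w_i=1-\epsilon$ when $d_i<0$. Therefore,

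$$M'(t)=(1-\epsilon)p\sum_i\sigma_id_i+\epsilon p\sum_i\sigma_id_i^+.\tag{5}$$

Let $\rho=p(1-t)/2$. For the first sum, apply Lemma 2.1 with $\bar q_i=p(1+t\sigma_i)$, for which $\chi\le\epsilon^2pN$.

For the second sum, we use the contraction principle (Boucheron, Lugosi and Massart, 2013, Theorem 11.6). It states that $E\sup_z\sum_i\sigma_i\phi(z_i)\le E\sup_z\sum_i\sigma_iz_i$ when $z$ ranges over a fixed bounded set and $\phi$ is 1-Lipschitz with $\phi(0)=0$. Since $q(t,w)\in[\rho,2p]^N$,

$$E\sum_i\sigma_id_i^+\le E\max_{j,\ q\in[\rho,2p]^N}\sum_i\sigma_i(D_ig_j(q))^+\le E\max_{j,\ q\in[\rho,2p]^N}\sum_i\sigma_iD_ig_j(q).$$

Apply Lemma 2.1 to the maximizer on the right, with $\bar q_i=2p$ and $\chi\le2pN$. Together, the two bounds show that the average of (5) over the signs is at most

$$8\Big(\frac{2p}{1-t}\Big)^{1/2}(\log K+2\epsilon^2pN)^{1/2}.$$

Integrate over $t$ and average over the list, using Jensen's inequality and $E(pN)=\lambda$. This gives

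$$\Psi(\nu)-\Psi(2\nu)\le16\{\lambda(\log K+2\epsilon^2\lambda)/\nu\}^{1/2}.$$

Summing over $\nu,2\nu,4\nu,\ldots$ proves the lemma, provided $\limsup_{\nu\to\infty}\Psi(\nu)\le0$.

To verify this, suppose first that the $F_j$ depend only on the counts in the cells $c$ of a finite partition of $S$. Let $N_c$ be the number of points of $y$ in $c$, and let $\bar w_c$ be their average weight, taken to be one if $N_c=0$. Regard $\bar w$ as a step function on $S$. A Bernoulli variable with mean $q_i$ is within $q_i^2$ of a Poisson variable with that mean in total variation. The distance between two Poisson laws is at most the difference of their means. So the total variation distance between the cell counts of $y_B$ and those of $\Pi_{\bar w}$ is at most

$$N\lambda^2/\nu^2+\lambda\sum_c|N_c/\nu-P(c)|.$$

This bound does not involve $w$, and its mean tends to zero. The claim follows in this case.

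In general, fix $\delta>0$. Since rectangles generate the product $\sigma$-fields, there are a finite partition and $[0,1]$-valued functions $F_j'$ of its cell counts with $\sum_jE|F_j-F_j'|(\Pi_1)\le\delta$. The law of $\Pi_w$ has density at most $e^\lambda$ with respect to that of $\Pi_1$. When $N\le2\nu$, the law of $B$ under any weights has density at most $(1-\lambda/\nu)^{-N}\le e^{4\lambda}$ with respect to its law under unit weights. Under unit weights, $y_B$ is distributed as $\Pi_1$. Thus, replacing $F_j$ by $F_j'$ changes $\Psi(\nu)$ by at most $2e^{4\lambda}\delta+Prob\{N>2\nu\}$. Let $\nu\to\infty$ and then $\delta\to0$. ■

**Proof of Theorem 2.1.** Let $m'=\max(m,\log n)$. We may assume $m'\le n/64$, since otherwise $\Delta_n(m,\epsilon)$ is bounded away from zero.

Every $Q\in\mathcal N(P,\epsilon)$ satisfies $Q^m\le2^mP^m$. It follows that $x\mapsto E^\epsilon(1\{T_b\le x\},P)$ is a distribution function, with left limits $E^\epsilon(1\{T_b<x\},P)$. Let $x_{b,l}$ be its $l/n$ quantile, for $1\le l<n$. Let $f_1,\ldots,f_K$ consist of all the indicators $1\{T_b\le x_{b,l}\}$ and $1\{T_b<x_{b,l}\}$, together with the zero function. Then $K\le n^2$. Write $v_j=E^\epsilon(f_j,P)$. By monotonicity, the random variable in (2) is at most $\max_j|U_n^\epsilon(f_j)-v_j|+1/n$. We bound the two directions separately.

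Choose functions $w_j$ with $\int f_j\,dP_{w_j}^m\le v_j+1/n$. Let $A_j$ be the retained set when observation $i$ has weight $w_j(X_i)$. Given $A_j$, the retained observations are i.i.d. from $P_{w_j}$. By Hoeffding (1963), a U-statistic of degree $m$ with kernel in $[0,1]$, based on $a$ observations, exceeds its mean by $t$ with probability at most $\exp(-2\lfloor a/m\rfloor t^2)$. Also, $Prob\{|A_j|<n/4\}\le e^{-n/8}$. With $t=4(m\log n/n)^{1/2}$, Jensen's inequality and a union bound give

$$E\max_j[U_n^\epsilon(f_j)-v_j]\le E\max_j[\bar f_j(X_{A_j})-v_j]\le t+\frac1n+K(n^{-4}+e^{-n/8}).\tag{6}$$

For the other direction, use Lemma 2.2 with $F_j=1-\bar f_j$, $\lambda=8m'$ and $\nu=n/2$. A Poisson variable with mean at least $4m'$ falls below $m$ with probability at most $e^{-m'}\le1/n$. Hence $V_j\le1-v_j+1/n$.

Independently of the data, take a Poisson variable $N$ with mean $\nu$ and a uniform permutation $\pi$ of $\{1,\ldots,n\}$. Write $E^*$ for expectation given the data. Fix a weight vector $w$, with retained set $A$. On $\{N\le n\}$, form $B$ by keeping each member of $A\cap\{\pi(1),\ldots,\pi(N)\}$ with probability $\lambda/\nu$. Given $A$, $N$ and $|B|$, the set $B$ is a uniform subset of $A$ of that size. Consequently,

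$$E^*[\bar f_j(X_B)1\{N\le n\}]\le U_n(f_j,w).$$

Given $N$ and $\pi$, the mean of $F_j(X_B)$ is $g_j(\lambda w_\pi/\nu)$, computed from the list $(X_{\pi(1)},\ldots,X_{\pi(N)})$ and its weights $w_\pi$. Therefore,

$$v_j-U_n(f_j,w)\le E^*\big[\{g_j(\lambda w_\pi/\nu)-V_j\}1\{N\le n\}\big]+Prob\{N>n\}+\frac1n.$$

Maximize over $j$ and $w$, move the maximum inside $E^*$, and take expectations. Since $Prob\{N>n\}\le2/n$,

$$E\max_j[v_j-U_n^\epsilon(f_j)]\le\Psi(n/2)+5/n.\tag{7}$$

The maxima in (6) and (7) are nonnegative because the zero function was included. Both right sides are $O(\Delta_n(m,\epsilon))$, which proves (2). ■

**Remark 2.1** Take $\epsilon=0$, $m=k_n$ and $T_b(y)=\tau_b[\hat\theta_b(y_1,\ldots,y_b)-\theta(P)]$. Then (2) gives the convergence (15) of PRW, from which they deduce their Theorem 4.1. Their requirement that $k_n\exp(-d\lfloor n/k_n\rfloor)\to0$ for all $d>0$ is equivalent to $k_n\log n/n\to0$. Theorem 2.1 shows that the same range allows arbitrary data-dependent weights whenever $\epsilon=O(\sqrt{\log n/k_n})$.

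## 3 Necessity of the Conditions

Let $\mathcal E_n(m,\epsilon)$ be the supremum of the left side of (2) over all sample spaces, laws and statistics.

**Theorem 3.1** *Let $1\le m_n\le n$ and $0\le\epsilon_n\le1/2$. Then $\mathcal E_n(m_n,\epsilon_n)\to0$ if and only if $m_n\log n/n\to0$ and $\epsilon_nm_n/\sqrt n\to0$.*

**Proof.** Sufficiency follows from Theorem 2.1. For necessity, we omit the subscripts and work along a subsequence.

Suppose first that $m\ge cn/\log n$, with $0<c\le1$. Let $P$ be uniform on $[0,1]^m$. Let $T_b$ be $m$ times the smallest $b$th coordinate among its $m$ arguments, and let $x=c/4$. Then $E^\epsilon(1\{T_b\le x\},P)\ge1-e^{-x/2}$. But $U_n^\epsilon(1\{T_b\le x\})=0$ if all $n$ observations have $b$th coordinate above $x/m$. These $m$ events are independent, and each has probability $(1-x/m)^n\ge n^{-1/2}$. So one of them occurs with probability tending to one.

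It remains to treat the case $m/n\to0$ and $\epsilon m/\sqrt n\ge c$, with $0<c\le1$. Here $m\to\infty$ and $\epsilon\sqrt n\to\infty$. Let $P$ be uniform on $\{1,\ldots,n\}$, and let $t(y)$ be the number of tied pairs in a list $y$. Take every $T_b$ equal to

$$T=(\ell-t)/s,\qquad\text{where }\ \ell=\binom m2\Big/n,\quad s=m/\sqrt n.$$

Under $P^m$, ties are pairwise independent, so $T$ has mean zero and variance at most one. The indicator of $\{T\le x\}$ is a Schur-convex function of the cell counts. By Rinott (1973), the expectation of such a function is Schur-convex in the multinomial probabilities, and so is smallest when they are equal. Thus,

$$E^\epsilon(1\{T\le x\},P)=P^m\{T\le x\}.\tag{8}$$

Give weight one to the untied observations and weight $1-\epsilon$ to all others. The number of untied observations is $n/e+O_P(\sqrt n)$, by the bounded differences inequality. The sample contains $n/2+O_P(\sqrt n)$ tied pairs and $O_P(n)$ tied triples. By Chebyshev's inequality, the retained set therefore satisfies

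$$|A|/n=1-\epsilon+\epsilon/e+O_P(n^{-1/2}),\qquad t(X_A)/n=(1-\epsilon)^2/2+O_P(n^{-1/2}).$$

Given the data and $A$, the number of tied pairs in a subsample of size $m$ has mean

$$\ell\Big\{\frac{(1-\epsilon)^2}{(1-\epsilon+\epsilon/e)^2}+O_P(n^{-1/2})\Big\}.$$

This is at most $\ell(1-\epsilon/3)$ with probability tending to one. Inclusions of disjoint pairs are nonpositively correlated, so the conditional variance is at most the mean plus $O_P(m^3/n^2)=o_P(s^2)$. Hence, with probability tending to one, $T$ has conditional mean at least $c_1=c/7$ and conditional variance at most one.

Let $\phi$ be truncation to $[-M,M]$, where $M=2/c_1$. The inequality $(|z|-M)^+\le z^2/(4M)$ gives $\int\phi(T)\,dP^m\le c_1/8$. Applied after shifting $T$ down to conditional mean $c_1$, it also shows that the conditional mean of $\phi(T)$ is at least $3c_1/4$ on the event just described. Integration by parts now gives

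$$\int_{-M}^M\big[P^m\{T\le x\}-E\,U_n(1\{T\le x\},w)\big]\,dx\ge c_1/2-o(1).$$

By (8), $\mathcal E_n(m,\epsilon)\ge c_1^2/8-o(1)$. ■

## 4 Confidence Intervals with Data-dependent Block Size

Let $\hat\theta_n$ estimate a real parameter $\theta(P)$, let $\tau_n>0$ be known, and put

$$J_n(x,P)=Prob_P\{\tau_n[\hat\theta_n-\theta(P)]\le x\}.$$

The corresponding law is $J_n(P)$. The parameter is assumed to be defined at every law for which a hypothesis below mentions the root. We call the root *uniformly tight* on a family $\mathbf Q$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathbf Q}Prob_Q\{\tau_n|\hat\theta_n-\theta(Q)|>M\}=0.$$

Reweighting changes the parameter, so $\hat\theta_n$ is no longer a suitable center. We center at the estimate from a larger subsample, drawn with the same weights. To each block size $b$, attach nonrandom values $m=m_n(b)\in\{b,\ldots,n\}$ and $\epsilon=\epsilon_n(b)\in[0,1/2]$. Define

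$$T_{n,b}(y)=\tau_b[\hat\theta_b(y_1,\ldots,y_b)-\hat\theta_m(y_1,\ldots,y_m)],\qquad\underline L_{n,b}(x)=U_n^\epsilon(1\{T_{n,b}\le x\}).$$

For a symmetric estimator, $m=n$ and $\epsilon=0$ would give the usual subsampling distribution.

Fix $\alpha\in(0,1)$. From now on, $b$ ranges over the integers in $[j_n,k_n]$, and $\hat b_n$ is *any* measurable function of the data with values in that range. Put

$$\hat c_n=\inf\{x:\underline L_{n,\hat b_n}(x)\ge1-\alpha\},\qquad I_n=[\hat\theta_n-\tau_n^{-1}\hat c_n,\infty).$$

All quantiles below are defined by the same kind of infimum.

**Assumption 4.1** *As $n\to\infty$, $j_n\to\infty$, $\max_b\tau_b/\tau_{m_n(b)}\to0$, and $\sum\Delta_n(m,\epsilon)\to0$. The sum runs over the distinct pairs among the $(m_n(b),\epsilon_n(b))$.*

To protect against a drift of order $n^{-r}$, we will also require

$$\max_b\epsilon_n(b)\to0,\qquad\min_bb^r\epsilon_n(b)\to\infty.\tag{9}$$

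**Remark 4.1** Suppose $\tau_n=n^\kappa$ with $\kappa>0$, and $r=1/2$. Then these conditions can be met on every range allowed by PRW, that is, whenever $j_n\to\infty$ and $k_n\log n/n\to0$. Let $\bar b$ be the smallest power of two not below $b$, and take

$$m_n(b)=\omega_n\bar b,\qquad\epsilon_n(b)=\omega_n\bar b^{-1/2}.$$

Here the integers $\omega_n\to\infty$ satisfy $\omega_n^2/j_n\to0$ and $\omega_n^4k_n\log n/n\to0$. Summing geometric series shows that $\sum\Delta_n=O(\omega_n^2\sqrt{k_n\log n/n}+\log^2n/\sqrt n)$. Alternatively, $j_n\sim n^{1/4}$, $k_n\sim n^{1/3}$, $m\sim n^{1/2}$ and $\epsilon=1/\log n$ serve for all $\kappa>0$ and $r>0$ at once.

Write $Q_l\to P$ if $Q_l\in\mathcal N(P,\delta_l)$ for some $\delta_l\to0$. Call $P$ *regular* if there is a law $J(P)$ such that $J_{n_l}(Q_l)$ converges weakly to $J(P)$ whenever $n_l\to\infty$ and $Q_l\to P$. For a family $\mathbf P$ and a fixed $\epsilon_0\in(0,1/2]$, let $\mathbf P^+=\bigcup_{P\in\mathbf P}\mathcal N(P,\epsilon_0)$.

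**Theorem 4.1** *Let Assumption 4.1 hold.*

*(i) Suppose $\epsilon_n(b)\le\epsilon_0$ and the root is uniformly tight on $\mathbf P^+$. Let $\underline J_{n,b}(x,P)$ be the infimum of $J_b(x,Q)$ over $Q\in\mathcal N(P,\epsilon_n(b))$. For every $\delta>0$, with probability tending to one uniformly in $P\in\mathbf P$,*

$$\underline J_{n,b}(x-\delta,P)-\delta\le\underline L_{n,b}(x)\le\underline J_{n,b}(x+\delta,P)+\delta\quad\text{for all }x\text{ and }b.$$

*In particular, $\hat c_n$ is bounded in probability, uniformly over $\mathbf P$.*

*(ii) Let $\mathbf P_1,\mathbf P_2,\ldots$ be families on whose union the root is uniformly tight. Suppose that, for large $n$,*

$$\mathbf P_b\subset\mathcal N(P,\epsilon_n(b))\quad\text{for all }P\in\mathbf P_n\text{ and }j_n\le b\le k_n.\tag{10}$$

*Suppose also that $\inf_{P\in\mathbf P_n}J_n(\cdot,P)$ converges weakly to a distribution function $J$ that is continuous at its $1-\alpha$ quantile. Then*

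$$\liminf_{n\to\infty}\inf_{P\in\mathbf P_n}Prob_P\{\theta(P)\in I_n\}\ge1-\alpha.$$

*(iii) Suppose $P$ is regular, $J(\cdot,P)$ is continuous, and $\max_b\epsilon_n(b)\to0$. Then*

$$\max_b\sup_x|\underline L_{n,b}(x)-J(x,P)|\to0\quad\text{in probability},$$

*and $Prob_P\{\theta(P)\in I_n\}\to1-\alpha$. If all $\epsilon_n(b)$ are zero, regularity may be replaced by weak convergence of $J_n(P)$ to $J(P)$.*

**Proof.** Let $G_{n,b}(x,P)=E^{\epsilon_n(b)}(1\{T_{n,b}\le x\},P)$. At most $m$ block sizes share a given pair $(m,\epsilon)$. Summing (2) over the pairs gives

$$\sup_PE_P\max_b\sup_x|\underline L_{n,b}(x)-G_{n,b}(x,P)|\to0,\tag{11}$$

where $P$ ranges over all laws on $S$. Next, for any $Q$,

$$T_{n,b}=\tau_b[\hat\theta_b-\theta(Q)]-\frac{\tau_b}{\tau_m}\,\tau_m[\hat\theta_m-\theta(Q)].\tag{12}$$

If the root is uniformly tight on $\mathbf Q$, it follows that, for each $\delta>0$,

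$$J_b(x-\delta,Q)-o(1)\le Q^m\{T_{n,b}\le x\}\le J_b(x+\delta,Q)+o(1),\tag{13}$$

uniformly in $x$, $b$ and $Q\in\mathbf Q$. Taking infima and using (11) proves the inequalities in (i). Uniform tightness then bounds $\hat c_n$.

For (ii), let $c$ be the $1-\alpha$ quantile of $J$. Choose continuity points $x<x+\delta<c$. By (10) and (13), uniformly in $b$ and $P\in\mathbf P_n$,

$$G_{n,b}(x,P)\le\inf_{Q\in\mathbf P_b}J_b(x+\delta,Q)+o(1)=J(x+\delta)+o(1).$$

Since $J(x+\delta)<1-\alpha$, (11) shows that $\hat c_n\ge x$ with probability tending to one, uniformly over $\mathbf P_n$. The lower limit of the smallest coverage probability is therefore at least $J(x)$. Let $x\uparrow c$.

For (iii), take any $b_n\in[j_n,k_n]$ and $Q_n\in\mathcal N(P,\epsilon_n(b_n))$. By regularity, both roots in (12) converge in law to $J(P)$ under $Q_n$. Hence so does $T_{n,b_n}$, and its distribution function converges uniformly by Pólya's theorem. As the sequences were arbitrary, $\max_b\sup_x|G_{n,b}(x,P)-J(x,P)|\to0$. Now (11) gives the first claim. For each small $\delta>0$, it follows that $\hat c_n$ lies between the $1-\alpha-\delta$ and $1-\alpha+\delta$ quantiles of $J(P)$ with probability tending to one. This gives the coverage. If all $\epsilon_n(b)$ vanish, only $Q_n=P$ occurs. ■

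**Remark 4.2** When $\mathbf P_n=\{P\}$, the hypotheses of (ii) reduce to the usual one of a limit law that is continuous at the quantile. Under (9) with $r=1/2$, condition (10) also holds for any families $\mathbf P_n\subset\mathcal N(P,M/\sqrt n)$ with $M$ fixed, including the whole infinite-dimensional neighborhood. Indeed, $Q\in\mathcal N(P,\delta)$ and $Q'\in\mathcal N(P,\delta')$ imply $Q\in\mathcal N(Q',\delta+\delta')$.

**Remark 4.3** Regularity in our sense does not require the bootstrap to work. Let $\hat\theta_n$ be the sample minimum and $\theta$ the lower endpoint, with $P(-\infty,\theta+t]\sim ct$ as $t\downarrow0$ for some $c>0$. A law in $\mathcal N(P,\delta)$ has the same endpoint, and this probability changes by a factor $1+O(\delta)$. So $P$ is regular, with $\tau_n=n$ and an exponential limit.

For later use, we record the mechanism behind (ii) in terms of sequences. The lemma also holds along any subsequence of sample sizes.

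**Lemma 4.1** *Let Assumption 4.1 hold, and let the root be uniformly tight on $\mathbf Q$. Let $P_n$ be laws on $S$ and $J$ a law on the line. Suppose that, for every choice of $b_n\in[j_n,k_n]$, there are $Q_n\in\mathbf Q\cap\mathcal N(P_n,\epsilon_n(b_n))$, for large $n$, such that $J_{b_n}(Q_n)$ converges weakly to $J$. Then $Prob_{P_n}\{\hat c_n\ge x\}\to1$ for every $x$ below the $1-\alpha$ quantile of $J$.*

**Proof.** Let $b_n$ maximize $G_{n,b}(x,P_n)$. By (12), $T_{n,b_n}$ converges in law to $J$ under $Q_n$. So $\limsup_nG_{n,b_n}(x,P_n)\le J(x)<1-\alpha$, and (11) applies. ■

A first application covers local sequences whose score need not be bounded.

**Corollary 4.1** *Let Assumption 4.1 and (9) hold, with $r=1/2$ and $\tau_n=n^\kappa$, $\kappa>0$. Suppose that*

$$\int\big[\sqrt n(\sqrt{dP_n}-\sqrt{dP})-\tfrac12h\sqrt{dP}\big]^2\to0$$

*for some $h\in L^2(P)$ with mean zero. Suppose the root is uniformly tight on $\mathcal N(P,\epsilon_0)\cup\{P_1,P_2,\ldots\}$, and $J_n(P_n)$ converges weakly to a law $J$ that is continuous at its $1-\alpha$ quantile. Then $\liminf_nProb_{P_n}\{\theta(P_n)\in I_n\}\ge1-\alpha$.*

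**Proof.** Take any $b=b_n$ in the range. Let $h_n$ be $h$ truncated at $\pm\epsilon_n(b)\sqrt b/2$, and let $Q_n\in\mathcal N(P,\epsilon_n(b))$ have density proportional to $1+h_n/\sqrt b$. By dominated convergence, $\sqrt b(\sqrt{dQ_n/dP}-1)\to h/2$ in $L^2(P)$. The Hellinger distance between $Q_n$ and $P_b$ is thus $o(b^{-1/2})$. Hence there are integers $b'$, with $b'/b\to\infty$, for which the total variation distance between $Q_n^{b'}$ and $P_b^{b'}$ tends to zero.

By uniform tightness, for some $M$ and all large $n$ there is then a sample at which $\hat\theta_{b'}$ is within $M/\tau_{b'}$ of both $\theta(Q_n)$ and $\theta(P_b)$. So $\tau_b[\theta(Q_n)-\theta(P_b)]\to0$, and $J_b(Q_n)$ has the same limit $J$ as $J_b(P_b)$. Apply Lemma 4.1 to the constant sequence $P$. For $x$ below the quantile of $J$, it gives $Prob_P\{\hat c_n\ge x\}\to1$. The same holds under $P_n$ by contiguity. Letting $x$ increase to the quantile completes the proof. ■

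## 5 Uniform Validity in the Drifting Parameter Case

We now seek uniformity over a fixed family $\mathbf P$, whose members need not be close to one another.**Assumption 5.1** *There are $r>0$, a map $\gamma:\mathbf P^+\to\mathbb R^d$, and a map $\eta$ from $\mathbf P^+$ into a compact metric space, with the following properties.*

*(a) If $n_l\to\infty$, $Q_l\in\mathbf P^+$, $n_l^r\gamma(Q_l)\to h\in[-\infty,\infty]^d$ and $\eta(Q_l)\to e$, then $J_{n_l}(Q_l)$ converges weakly to a law $J_{h,e}$ that depends only on $(h,e)$. Its distribution function is continuous at its $1-\alpha$ quantile $c_{h,e}$.*

*(b) As $\epsilon\to0$, the distance between $(\gamma(Q),\eta(Q))$ and $(\gamma(P),\eta(P))$ tends to zero, uniformly in $P\in\mathbf P$ and $Q\in\mathcal N(P,\epsilon)$.*

*(c) There is an $a>0$ such that, if $P\in\mathbf P$, $\epsilon\le\epsilon_0$, and $v$ lies in the linear span of $\gamma(\mathbf P^+)$ with $|v|\le a\epsilon$, then $\gamma(Q)=\gamma(P)+v$ for some $Q\in\mathcal N(P,\epsilon)$.*

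Part (a) is the kind of condition under which Andrews and Guggenberger (2010) showed that ordinary subsampling can fail. Parts (b) and (c) describe how the parameters respond to reweighting. None of $\gamma$, $\eta$ and $J_{h,e}$ enters the computation of $I_n$.

For $P\in\mathbf P$, let $H(P)$ be the set of all limits of $n_l^r\gamma(Q_l)$ with $n_l\to\infty$ and $Q_l\to P$. Define

$$\bar c(P)=\sup_{h\in H(P)}c_{h,\eta(P)}.$$

**Theorem 5.1** *Let Assumptions 4.1 and 5.1 and condition (9) hold.*

*(i) The interval is uniformly valid:*

$$\liminf_{n\to\infty}\inf_{P\in\mathbf P}Prob_P\{\theta(P)\in I_n\}\ge1-\alpha.$$

*(ii) Suppose also that $J_{h,e}(x)>1-\alpha$ whenever $x>c_{h,e}$. Then $\hat c_n\to\bar c(P)$ in probability under each $P\in\mathbf P$. If no coordinate of $\gamma(P)$ vanishes, the coverage probability at $P$ tends to $1-\alpha$.*

*(iii) Suppose $r=1/2$ and $P\in\mathbf P$. Let $\tilde c_n$ be any critical values that converge in probability under $P$ to a constant $\tilde c<\bar c(P)$. Then there are $P_n\to P$ with*

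$$\limsup_{n\to\infty}Prob_{P_n}\{\tau_n[\hat\theta_n-\theta(P_n)]\le\tilde c_n\}<1-\alpha.$$

**Proof.** By compactness, every sequence $(n_l,Q_l)$ with $n_l\to\infty$ and $Q_l\in\mathbf P^+$ has a subsequence to which (a) applies. So the root is uniformly tight on $\mathbf P^+$, and $\bar c(P)$ is finite. Note also that Assumption 4.1 implies $k_n/n\to0$.

If (i) fails, there are $P_n\in\mathbf P$ along which a subsequence of the coverage probabilities has a limit below $1-\alpha$. Passing to a further subsequence, we may suppose $u_n=n^r\gamma(P_n)\to h$ and $\eta(P_n)\to e$. By (9), we can choose indices $l(n)\to\infty$ in this subsequence so slowly that

$$|u_{l(n)}|\le a\min_bb^r\epsilon_n(b)\quad\text{for large }n.\tag{14}$$

For any $b=b_n$ in the range, (c) provides $Q_n\in\mathcal N(P_n,\epsilon_n(b))$ with $\gamma(Q_n)=\gamma(P_n)+b^{-r}u_{l(n)}$. Then

$$b^r\gamma(Q_n)=(b/n)^ru_n+u_{l(n)}\to h.$$

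Indeed, in a coordinate where $h$ is finite, the first term tends to zero. In a coordinate where $h$ is infinite, the two terms eventually have the same sign. By (b), $\eta(Q_n)\to e$. Thus, $J_b(Q_n)$ and $J_n(P_n)$ both converge to $J_{h,e}$. By Lemma 4.1, the limiting coverage is at least $J_{h,e}(x)$ for every continuity point $x<c_{h,e}$. It is therefore at least $1-\alpha$, which is a contradiction.

To prove (ii), put $e=\eta(P)$ and take $h\in H(P)$. Write $h=\lim_lu_l$, where now $u_l=n_l^r\gamma(Q_l')$ and $Q_l'\to P$. By (b), wherever $\gamma(P)$ has a nonzero coordinate, the same coordinate of $h$ is infinite and has the same sign. Consequently,

$$b_n^r\gamma(P)+u_{l(n)}\to h\quad\text{whenever }b_n\to\infty\text{ and }l(n)\to\infty.\tag{15}$$

Choose $l(n)$ as in (14), and choose $Q_n$ as before with $P$ in place of $P_n$. Lemma 4.1 gives $\hat c_n\ge c_{h,e}-o_P(1)$. Since $h$ was arbitrary, $\hat c_n\ge\bar c(P)-o_P(1)$.

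Conversely, let $x>\bar c(P)$. The lower limit of $\min_bG_{n,b}(x,P)$ is the limit of $Q_n^m\{T_{n,b_n}\le x\}$ along some subsequence, with $Q_n\in\mathcal N(P,\epsilon_n(b_n))$. We may suppose $b_n^r\gamma(Q_n)\to h\in H(P)$. By (a) and (12), this limit is at least $J_{h,e}(x-)$, which exceeds $1-\alpha$. By (11), $\hat c_n\le x$ with probability tending to one. If no coordinate of $\gamma(P)$ vanishes, then $H(P)$ is a single point, and the coverage statement follows from Slutsky's theorem.

For (iii), take $h=\lim_lu_l\in H(P)$ as above, with $c_{h,e}>\tilde c$. For fixed $l$ and large $n$, (c) provides $P_{n,l}\in\mathcal N(P,|u_l|/(a\sqrt n))$ with $\gamma(P_{n,l})=\gamma(P)+u_l/\sqrt n$. The likelihood ratios $dP_{n,l}^n/dP^n$ are bounded in $L^2(P^n)$. Hence $\tilde c_n\to\tilde c$ in probability under $P_{n,l}$ as well. Let $l(n)\to\infty$ so slowly that this convergence persists under $P_n=P_{n,l(n)}$ and that $P_n\to P$. By (15), $J_n(P_n)$ converges to $J_{h,e}$. The upper limit of the coverage is then at most $J_{h,e}(\tilde c)<1-\alpha$. ■

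**Remark 5.1** Part (iii) explains why weights are needed. Suppose $r=1/2$, and the limit law at $P$ is continuous and strictly increasing at a quantile smaller than $\bar c(P)$. Theorem 4.1 of PRW shows that the ordinary critical value converges to that quantile under every block size rule it allows. None of these rules can then be uniformly valid near $P$.

## 6 An Example

Let $S=\mathbb R^p$ with $p\ge2$, and let $\mu(P)$ and $\Sigma(P)$ be the mean and covariance matrix. Consider the smallest of the means, $\theta(P)=\min_i\mu_i(P)$. It is estimated by the smallest sample mean, with $\tau_n=\sqrt n$. Let $\mathbf P$ consist of all laws for which $E|X|^3\le K_1$ and the eigenvalues of $\Sigma$ are at least $K_0>0$. Take $K_0\le1$, and take $K_1$ large enough that $\mathbf P$ contains the laws $N(\mu,I)$ with $|\mu|\le1$.

We verify Assumption 5.1 with $r=1/2$, $\gamma=(\mu_i-\mu_j)_{i,j}$ and $\eta=\Sigma$. On $\mathbf P^+$, the same bounds hold with $2K_1$ and $K_0/2$. By Lyapunov's theorem, the limit in (a) is the law of

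$$\min_i(Z_i+g_i),\qquad Z\sim N(0,e),\quad g_i=\max_jh_{ij}\in[0,\infty].\tag{16}$$

At least one $g_i$ is zero, so this law has a continuous, strictly increasing distribution function. Condition (b) holds because $|dQ/dP-1|\le2\epsilon$ on $\mathcal N(P,\epsilon)$.

For (c), consider the convex set of vectors $\int(x-\mu)\phi\,dP$, where $|\phi|\le1$ and $\int\phi\,dP=0$. Given a unit vector $u$, let $Y=u\cdot(X-\mu)$, and let $\phi$ be half the centered sign of $Y$. This shows that the set extends in direction $u$ at least as far as

$$\tfrac12E|Y|\ge\frac{(EY^2)^2}{2E|Y|^3}\ge\frac{K_0^2}{16K_1}.$$

The set therefore contains a ball about the origin whose radius does not depend on $P$. The law $(1+\epsilon\phi/2)\,dP$ belongs to $\mathcal N(P,\epsilon)$, and $\gamma$ is linear in $\mu$, so (c) follows.

Ordinary subsampling fails in this model. Let $\Phi$ be the standard normal distribution function. At $N(0,I)$, for any block size rule covered by PRW, the critical value converges to the solution $c$ of $(1-\Phi(c))^p=\alpha$. By contiguity, it does so also when the mean is $(0,M,\ldots,M)/\sqrt n$. By (16), the limiting coverage along this sequence tends to $\Phi(c)=1-\alpha^{1/p}$ as $M\to\infty$. For a nominal 95% interval, this is about 78% when $p=2$ and 26% when $p=10$.

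By Theorem 5.1, the smallest coverage probability of $I_n$ over $\mathbf P$ tends to exactly $1-\alpha$. Moreover, (16) is at most $Z_i$ for an index with $g_i=0$, with equality when all the other $g_j$ are infinite. Hence

$$\hat c_n\to\max_{i:\,\mu_i(P)=\theta(P)}\sqrt{\Sigma_{ii}(P)}\;\Phi^{-1}(1-\alpha)\quad\text{in probability}.$$

The procedure finds this least favorable value from evaluations of the estimator alone.

## 7 Conclusions

For i.i.d. data, the freedom to choose a block size from the data extends to the choice of a weight for every observation. Theorems 2.1 and 3.1 identify exactly when the resulting approximation holds for all statistics. Theorems 4.1 and 5.1 turn it into uniform coverage under their respective limit assumptions, with no first order loss at regular laws that have a continuous limit.

Some limitations remain. The rate $\tau_n$ must be known, and time series are not covered. The necessity in Theorem 3.1 concerns the approximation (2); outside that range the interval may still cover, but may be too long. Finally, the minimization over weights is a finite problem for which we offer no efficient general algorithm.
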